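# A Short Proof of the Causal Rejection Characterization of Update Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter, Fink, Sabbatini, and Tompits define the answer sets of a finite sequence of propositional extended logic programs by translating the sequence into a single program. Their central theorem says that the same answer sets are obtained by deleting the causally rejected rules and taking the usual reduct. We give a short, self-contained proof of this theorem in its full generality, with constraints and infinite programs allowed. The proof computes the consequences of the reduct of the translation directly. This one computation gives both directions of the theorem, as well as the two auxiliary results on which the original proof relies. We also derive a characterization without recursion, and use it to clarify the relation to inheritance programs.

## 1 Introduction

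### 1.1 Motivation and Context

When a logic program is updated, a new rule may contradict an old one. Under the *causal rejection principle* (Leite & Pereira, 1997; Alferes *et al.*, 2000), the old rule gives way if the bodies of both rules are true.

Eiter *et al.* (2001) describe this principle for a sequence $\mathbf P=(P_1,\dots,P_n)$ in two ways. The first is an *update program* $\mathbf P_\lhd$, which uses auxiliary atoms and can be passed to an answer set solver. The second removes a set $\mathit{Rej}(S,\mathbf P)$ of rules, depending on a candidate answer set $S$, from the union of the programs. Their Theorem 4 states that the two descriptions agree. We take this as the main theorem of their paper: it establishes that the translation is correct, and both their analysis of update postulates and their comparisons with other formalisms build on it.

The original proof begins with two inductions over the sequence, which determine the values of the auxiliary atoms. It then checks modelhood and minimality separately in each direction.

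Throughout, the numbering and wording of results of Eiter *et al.* refer to the arXiv version of September 2001.

### 1.2 Main Contributions

(1) We prove the characterization with neither of these inductions and with no argument about smaller models. After the reduct has been taken, rejection atoms occur in no rule body. A derivation of an original literal is therefore just a derivation from the unrejected rules, with each step stretched into a chain. The derivable auxiliary literals can then be read off, and the stability condition on the rejection atoms turns out to be the equation that defines $\mathit{Rej}(S,\mathbf P)$. Theorem 2 and Lemma 1 of Eiter *et al.* are obtained along with their Theorem 4.

(2) From the same equation we deduce that an answer set rejects exactly the rules it violates. This gives the equivalence with linearly ordered, non-disjunctive inheritance programs, *provided that an overriding rule is required to have a true body*. Without this proviso, one inclusion holds and the other fails.

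### 1.3 Structure of the Paper

Section 2 fixes notation. Section 3 recalls update programs and proves the main theorem. Section 4, on which that proof does not depend, discusses earlier proofs and related semantics. Section 5 concludes.

## 2 Preliminaries

We use extended logic programs (Gelfond & Lifschitz, 1991) over a set $\mathcal A$ of propositional atoms. A *literal* is an atom $A$ or its strong negation $\neg A$. The complement of a literal $L$ is written $\neg L$, and $\mathit{Lit}_{\mathcal A}$ is the set of all literals. A *rule* $r$ has the form

$$H(r)\leftarrow K_1,\dots,K_k,\ \mathit{not}\,K_{k+1},\dots,\mathit{not}\,K_m ,$$

where the $K_j$ are literals. Its body is denoted by $B(r)$, and we put $B^+(r)=\{K_1,\dots,K_k\}$ and $B^-(r)=\{K_{k+1},\dots,K_m\}$. The head $H(r)$ is a literal or the symbol $\bot$, which is not a literal. In the latter case, $r$ is a *constraint*. A *program* is a possibly infinite set of rules. It is *basic* if $\mathit{not}$ does not occur in it.

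Let $S$ be a set of literals. Relative to $S$, a rule $r$ is

- *undefeated* if $B^-(r)\cap S=\emptyset$;
- *applicable* if it is undefeated and $B^+(r)\subseteq S$;
- *violated* if it is applicable and $H(r)\notin S$.

An *interpretation* is a set of literals that is consistent, i.e., contains no complementary pair. It is a *model* of a program $P$ if it violates no rule of $P$. The *reduct* $P^S$ consists of the rules $H(r)\leftarrow B^+(r)$ for all undefeated $r\in P$. An *answer set* of $P$ is an interpretation $S$ that is a minimal model of $P^S$.

For a basic program $Q$, let $\mathit{Cn}(Q)$ be the least set closed under the rules of $Q$, with $\bot$ treated like any other head. Its elements are the roots of *derivations*: finite trees in which each node is the head of a rule of $Q$ whose body consists of the children of that node. We use the following standard fact (cf. van Emden & Kowalski, 1976):

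$$\text{an interpretation } I \text{ is a minimal model of } Q \quad\text{iff}\quad I=\mathit{Cn}(Q). \tag{1}$$

Indeed, the models of $Q$ are the interpretations closed under its rules. Each of them contains $\mathit{Cn}(Q)$. So if $Q$ has a model, then $\mathit{Cn}(Q)$ is an interpretation, and hence the least model.

## 3 Update Programs

### 3.1 Basic Approach

An *update sequence* is a sequence $\mathbf P=(P_1,\dots,P_n)$ of programs over $\mathcal A$. Occurrences of a rule in different programs count as different rules. The rules of $P_i$ have *level* $i$, and $\cup\mathbf P$ is the set of all rules in the sequence.

The alphabet $\mathcal A^*$ extends $\mathcal A$ by fresh atoms $A_i$, for $A\in\mathcal A$ and $1\le i\le n$, and by a fresh atom $\mathit{rej}(r)$ for each $r\in\cup\mathbf P$ that is not a constraint. Replacing the atom $A$ of a literal $L$ by $A_i$ gives the *indexed literal* $L_i$. We write $\mathit{rej}(X)$ for $\{\mathit{rej}(r)\mid r\in X\}$.

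**Definition 1** (Eiter *et al.*, 2001). The *update program* $\mathbf P_\lhd$ has the following rules:

(i) the constraints of $\cup\mathbf P$;

(ii) $L_i\leftarrow B(r),\ \mathit{not}\ \mathit{rej}(r)$, for each $r\in P_i$ with head literal $L$, where $1\le i\le n$;

(iii) $\mathit{rej}(r)\leftarrow B(r),\ \neg L_{i+1}$, for each $r\in P_i$ with head literal $L$, where $1\le i<n$;

(iv) $L\leftarrow L_1$ and $L_i\leftarrow L_{i+1}$ $(1\le i<n)$, for each literal $L$ occurring in $\mathbf P$.

The *answer sets of* $\mathbf P$ are the sets $T\cap\mathit{Lit}_{\mathcal A}$, where $T$ is an answer set of $\mathbf P_\lhd$.

For the declarative description, fix $S\subseteq\mathit{Lit}_{\mathcal A}$. Say that $r'$ *attacks* $r$ if both rules are applicable, their heads are complementary literals, and $r'$ has a higher level than $r$. For $X\subseteq\cup\mathbf P$, let

$$F_S(X)=\{\,r\in\cup\mathbf P\mid \text{some rule in } \cup\mathbf P\setminus X \text{ attacks } r\,\}.$$

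**Definition 2.** The *rejection set* $\mathit{Rej}(S,\mathbf P)$ is the unique set $X$ with $X=F_S(X)$.

Whether $r\in F_S(X)$ depends only on the members of $X$ of higher level than $r$. Read from level $n$ down to level $1$, the equation is thus a recursive definition, and has exactly one solution. It is the recursion by which Eiter *et al.* define the rejection set.

### 3.2 The Characterization

To describe the indexed literals in an answer set, let

$$D_S(X)=\{\,L_i\mid \text{some applicable rule in } \cup\mathbf P\setminus X \text{ has head literal } L \text{ and level at least } i\,\}.$$

**Theorem 1.** *Let $\mathbf P=(P_1,\dots,P_n)$ be an update sequence over $\mathcal A$, let $S\subseteq\mathit{Lit}_{\mathcal A}$, and put $R=\mathit{Rej}(S,\mathbf P)$. Then $S$ is an answer set of $\mathbf P$ iff $S$ is the minimal model of $(\cup\mathbf P\setminus R)^S$. In that case,*

$$\check S=S\cup D_S(R)\cup\mathit{rej}(R)$$

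*is the only answer set of $\mathbf P_\lhd$ whose intersection with $\mathit{Lit}_{\mathcal A}$ is $S$.*

*Proof.* Let $T$ be any set of literals over $\mathcal A^*$ with $T\cap\mathit{Lit}_{\mathcal A}=S$, and put

$$X=\{r\mid \mathit{rej}(r)\in T\},\qquad U=(\mathbf P_\lhd)^T,\qquad Q=(\cup\mathbf P\setminus X)^S.$$

By Definition 1, $U$ consists of the constraints of $Q$, the rules (iv), and, for each undefeated $r\in P_i$ with head literal $L$, the rules

$$L_i\leftarrow B^+(r)\qquad\text{if } r\notin X, \tag{2}$$

$$\mathit{rej}(r)\leftarrow B^+(r),\ \neg L_{i+1}\qquad\text{if } i<n. \tag{3}$$

We first observe that

$$U \text{ and } Q \text{ derive the same elements of } \mathit{Lit}_{\mathcal A}\cup\{\bot\}. \tag{4}$$

A step of $Q$ from $B^+(r)$ to $L$, with $r\in P_i\setminus X$, is performed in $U$ by the chain

$$B^+(r)\ \vdash\ L_i\ \vdash\ \cdots\ \vdash\ L_1\ \vdash\ L .$$

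Conversely, every derivation of $L\in\mathit{Lit}_{\mathcal A}$ in $U$ ends with such a chain, because only (iv) and (2) have $L$ or an indexed copy of $L$ as head. Each chain starts from literals in $\mathit{Lit}_{\mathcal A}$, and the two programs have the same constraints. Expanding all steps, or contracting all chains, therefore proves (4).

Now suppose that $\mathit{Cn}(Q)=S$. By (4), an undefeated $r\in\cup\mathbf P$ satisfies $B^+(r)\subseteq\mathit{Cn}(U)$ iff it is applicable. Hence the indexed literals derived by (2) and (iv) are exactly those in $D_S(X)$. In turn, (3) derives $\mathit{rej}(r)$ iff $r$ is applicable, $i<n$, and $\neg L_{i+1}\in D_S(X)$. This says that a rule outside $X$ attacks $r$. Thus,

$$\mathit{Cn}(Q)=S\quad\text{implies}\quad \mathit{Cn}(U)=S\cup D_S(X)\cup\mathit{rej}(F_S(X)). \tag{5}$$

*Only-if part.* Let $T$ be an answer set of $\mathbf P_\lhd$ with $T\cap\mathit{Lit}_{\mathcal A}=S$. Then $S$ is consistent, and $T=\mathit{Cn}(U)$ by (1). So $S=\mathit{Cn}(Q)$ by (4), and $S$ is the minimal model of $Q$. Comparing rejection atoms in (5) gives $X=F_S(X)$, that is, $X=R$. Hence $Q=(\cup\mathbf P\setminus R)^S$, and (5) reads $T=\check S$.

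*If part.* Take $T=\check S$, so that $X=R=F_S(X)$. By assumption and (1), $S$ is consistent and $\mathit{Cn}(Q)=S$. Now (5) gives $\mathit{Cn}(U)=T$. The set $T$ is consistent, since $L_i\in T$ implies $L\in S$ by the rules (iv). By (1), $T$ is an answer set of $\mathbf P_\lhd$. ∎

The equivalence in Theorem 1 is Theorem 4 of Eiter *et al.* The uniqueness of $\check S$ is their Theorem 2. The formula for $\check S$ shows that $\mathit{rej}(r)\in\check S$ iff $r\in\mathit{Rej}(S,\mathbf P)$, which is their Lemma 1.

**Example 1.** Consider the following sequence, which Eiter *et al.* use in their discussion of tautological updates:

$$P_1=\{r_1:\ a\leftarrow\},\qquad P_2=\{r_2:\ \neg a\leftarrow\},\qquad P_3=\{r_3:\ a\leftarrow a\}.$$

For $S=\{a\}$, rule $r_3$ attacks $r_2$, and $r_2$ attacks $r_1$. Hence $\mathit{Rej}(S,\mathbf P)=\{r_2\}$. The remaining rules derive exactly $a$, so $S$ is an answer set, with $\check S=\{a,a_1,a_2,a_3,\mathit{rej}(r_2)\}$.

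Here $a_3$ can be derived only after $a$ has been obtained from level $1$. Derivations thus need not follow the downward order in which rejection is defined. This is why the proof settles the original literals first and the auxiliary ones afterwards.

## 4 Relations to Other Approaches

### 4.1 Earlier Proofs

The only earlier proof of Theorem 1 for arbitrary $n$ that we know is the original one. The set $\check S$ already appears there, as the witness for the if part. The table shows what becomes of each component of that proof.

| Eiter *et al.* (2001) | Present proof |
|---|---|
| Induction on levels for the uniqueness of $\check S$ (Appendix A.1) | Read off from (5) |
| Induction on levels for the meaning of $\mathit{rej}(r)$ (Lemma 1) | Read off from (5) |
| Two verifications of modelhood, one with five cases (Appendix A.2) | Not needed, as $\mathit{Cn}$ is closed |
| Two refutations of a smaller model (Appendix A.2) | Not needed, as $\mathit{Cn}$ is least |

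The only recursions that remain are the definition of the rejection set and the replacement of steps by chains in a finite tree. This replacement is an elementary case of unfolding (Tamaki & Sato, 1984).

The closest work in spirit is by Osorio and Cuevas (2007). They eliminate the auxiliary atoms for sequences of two finite programs, using transformations justified in the logic $\mathbf N_2$. We unfold *after* taking the reduct. At that point default negation has disappeared, so no theorem on the preservation of answer sets is needed.

Buccafurri *et al.* (2002) prove the correctness of a related translation for inheritance programs, by projecting and extending models and refuting the existence of smaller ones. Their language allows disjunctive heads, which our argument does not cover.

### 4.2 Relation to Inheritance Programs

Inheritance programs (Buccafurri *et al.*, 2002) resolve conflicts without recursion, by testing whether the head of the stronger rule is true. Rejection can be described in the same manner. For an interpretation $S$, let $\mathit{Ov}(S,\mathbf P)$ be the set of rules attacked by a rule whose head belongs to $S$.

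**Theorem 2.** *Let $\mathbf P$ be an update sequence over $\mathcal A$. An interpretation $S\subseteq\mathit{Lit}_{\mathcal A}$ is an answer set of $\mathbf P$ iff it is the minimal model of $(\cup\mathbf P\setminus\mathit{Ov}(S,\mathbf P))^S$. In that case, $\mathit{Rej}(S,\mathbf P)$ and $\mathit{Ov}(S,\mathbf P)$ both equal the set $V$ of rules of $\cup\mathbf P$ violated by $S$.*

*Proof.* Write $R=\mathit{Rej}(S,\mathbf P)$. An attacking rule is applicable, so its head is in $S$ iff the rule is outside $V$. Together with the consistency of $S$, this gives

$$\mathit{Ov}(S,\mathbf P)=F_S(V)\subseteq V.$$

Note also that $F_S$ reverses inclusions, and that $S$ is a model of $(\cup\mathbf P\setminus Y)^S$ iff $V\subseteq Y$.

*Only-if part.* Theorem 1 gives $V\subseteq R$, and hence $R=F_S(R)\subseteq F_S(V)\subseteq V\subseteq R$.

*If part.* Here $V\subseteq F_S(V)\subseteq V$, so $V=R$ by Definition 2.

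In either case, $\mathit{Ov}(S,\mathbf P)=V=R$, and Theorem 1 completes the proof. ∎

Theorem 12 of Eiter *et al.* asserts the corresponding equivalence for a more liberal notion of overriding. As printed there and in Buccafurri *et al.* (2002), this notion places no condition on the body of the overriding rule. An applicable rule is overridden as soon as some rule of higher level has the complementary head and that head is in $S$. Writing $O$ for the set of these rules, $S$ is an *inheritance answer set* if it is the minimal model of $(\cup\mathbf P\setminus O)^S$.

Since $\mathit{Ov}(S,\mathbf P)\subseteq O\subseteq V$, Theorem 2 shows that every answer set of $\mathbf P$ is an inheritance answer set. The converse fails for the printed definition.

**Example 2.** Let $\mathbf P=(\{\neg a\leftarrow\},\{a\leftarrow\},\{\neg a\leftarrow b\})$ and $S=\{\neg a\}$. Then $O=\{a\leftarrow\}$, and the other rules derive exactly $\neg a$. So $S$ is an inheritance answer set. However, the last rule is not applicable, so the violated fact $a\leftarrow$ is not rejected. Hence $S$ is not an answer set of $\mathbf P$.

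### 4.3 Weak Rejection and Dynamic Logic Programming

Leite and Pereira (1997) and Alferes *et al.* (2000) allow rejected rules to reject others. In our notation, this replaces $\mathit{Rej}(S,\mathbf P)$ by $F_S(\emptyset)$. The two choices are known to yield different semantics; see Homola (2005) and Leite and Slota (2023) for comparisons.

Example 1 shows the difference. There, $F_S(\emptyset)=\{r_1,r_2\}$, and $r_3$ alone does not derive $a$. So the variant of Theorem 1 with $F_S(\emptyset)$, stated as Theorem 5 in the 2001 version of Eiter *et al.*, does not hold as printed.

The same is true of the graph criterion for dynamic stable models in their Theorem 16. Write $\mathit{not}\,a$ as the head of $r_2$. Their translation of the resulting sequence is Example 1 with $\neg a\leftarrow\mathit{not}\,a$ added to $P_3$, and $\{a\}$ is still an answer set. The criterion concerns only atoms outside the answer set, so it holds vacuously. Yet $\{a\}$ is not a dynamic stable model, because only $a\leftarrow a$ survives rejection. Neither statement is used in the present paper.

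## 5 Conclusion

We have proved the declarative characterization of update answer sets, for finite sequences of possibly infinite extended logic programs, by a single computation on the reduct of the update program. Its consequences in the original language are those of the reduct of the rules not marked as rejected. In an answer set, the marked rules satisfy the defining equation of the rejection set. The same equation shows that an answer set rejects exactly the rules it violates.
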